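# Designing Samples of Least Integer Size under Nested Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glassbrenner showed that the real-valued stratum sample sizes of least total that meet nested variance constraints on one variable belong to an explicit list, which can be exponentially long. We solve the same problem exactly in integers, for any collection of domains in which every two are disjoint or comparable. With N strata and K+1 levels of domains, our algorithm takes O(N log(K+2)) operations on real numbers, counting square roots and ceilings as operations. For collections that are nested in Glassbrenner's stricter sense, a second version takes O(N log(2+n/N)) arithmetic operations and comparisons, where n is the optimal total. This order is best possible for deterministic algorithms limited to those operations, even when there is only one constraint.

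**Key words:** stratified samples, exact allocation, reliability constraints, integer programming, soft heaps

## 0. Introduction

A survey that publishes estimates for a hierarchy of domains usually has a precision target for each of them. The designer wants the smallest stratified sample that meets all the targets. The usual practice is to compute real-valued sample sizes, for instance by Chromy's iteration, and round them up. [Chr]

For one variable and nested domains, Glassbrenner described the real-valued optimum exactly. [G] It is given by a formula attached to some subcollection of the constraints, and her algorithm tries the subcollections in turn. She left open how to obtain optimal integers.

The real-valued problem can be solved much faster than by this search. After a change of variables it is a resource allocation problem with tree constraints. [Mj] The best published bound that we know for it is O(N log N), from the algorithm of Hochbaum and Hong together with a reduction to quadratic objectives. [HH],[SGH] The integer algorithms in that literature do not answer our question, because the transformed variables are variances and not sample sizes.

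Less is known about integer sample sizes. Wright finds the smallest sample that meets a single variance constraint. [W] Friedrich, Münnich, de Vries and Wagner minimize a variance under linear constraints on the sample sizes. [FMVW] Several variance constraints have been handled by general integer programming, without a polynomial bound on the work. [BSSM] Chesnut and Baker compare numerical methods, including a greedy heuristic, for a two-level hierarchy of states and nation. [CB]

In this paper we prove an integer version of Glassbrenner's theorem. It identifies the correct subcollection, and it holds whenever any two domains are disjoint or comparable. As in [G], there is one variable of interest and all sampled units cost the same. We then bound the number of operations on real numbers needed to compute the solution. For her nested collections, we obtain two bounds:

- With square roots and ceilings allowed, the integer optimum takes O(N log log N) operations, however large the strata are.
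- With only arithmetic and comparisons, the whole hierarchy has the same worst-case order of cost as a single constraint.

Several ideas are borrowed. When the domains form a chain and each stratum has two possible sizes, our greedy rule is the Moore–Hodgson scheduling rule. [Mo] Working in lots of decreasing size, and the form of our lower bound, follow [FJ] and [H]. We feed sorted lists into a soft heap as in [KKZZ]. A soft heap was used in [BGK], and independently by Görgens as reported there, to certify part of the outcome of a fixed sequence of heap operations. In our problem the heaps are merged, and the number of units that a domain needs is not known in advance. It depends on the amounts by which its subdomains overshoot their targets. Proposition 3 deals with this difficulty.

## 1. The Problem and its Reformulation

Suppose stratum i has $N_i$ members and standard deviation $\sigma_i$, and put $a_i=(N_i\sigma_i)^2$. With sample sizes $x_i$, the variance of the Horvitz–Thompson estimator for a set A of strata differs by a constant from

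$$V_A(x):=\sum_{i\in A}a_i/x_i .$$

**Example 1** Take thirteen strata with $a_1=\dots=a_{12}=36$ and $a_{13}=129600$. Allow sizes from 1 to 100, and impose the single constraint $\sum a_i/x_i\le 2160$. The real optimum is $(1.2,\dots,1.2,72)$, with total 86.4. A feasible rounding must round at least four coordinates up, so its total is at least 88. The integer optimum is $(1,\dots,1,75)$, with total 87. Disjoint copies of this example show that even the best choice of rounding directions can waste N/13 units.

### The Problem

Let $a_1,\dots,a_N$ be positive reals and let $1\le l_i\le u_i$ be integers. Let C be a nonempty collection of subsets of $\{1,\dots,N\}$, each with at least two elements, and let $c_A\ge V_A(u)$ for $A\in C$. Minimize $x_1+\dots+x_N$ over **integer** vectors x subject to

$$V_A(x)\le c_A\ \text{ for all }A\in C,\qquad l_i\le x_i\le u_i\ \text{ for all } i.$$

The condition $c_A\ge V_A(u)$ just says that the constraints can be met.

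<u>Defn</u> (following [G]) C is *weakly nested* if any two members are disjoint or one contains the other. C is *nested* if it splits into layers C(0),…,C(K), each consisting of disjoint sets, so that every member of C(k+1) is a union of at least two members of C(k).

For $D\subseteq C$, let Max(A,D) denote the maximal members of D properly contained in A. The members of Max(A,C) are the *children* of A. A member without children has *level* 0, and any other member has level one more than its highest child. Let K be the highest level. For weakly nested C,

$$|C|<N\qquad\text{and}\qquad\sum_{A\in C}|A|\le (K+1)N .$$

A nested collection is weakly nested, and its layers are its levels. Its level k members have at least $2^{k+1}$ strata. Hence at most $N/2^k$ of its members have level k or more, and $K<\log_2N$.

### The Reformulated Problem

A *unit* is a pair $e=(i,h)$ with h an integer and $l_i\le h<u_i$. It stands for raising $x_i$ from h to h+1, and its *gain* is

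$$g(e):=\frac{a_i}{h}-\frac{a_i}{h+1}=\frac{a_i}{h(h+1)} .$$

Order the units by decreasing gain, breaking ties by stratum number. We write $e<f$ when e comes earlier, so $e<f$ implies $g(e)\ge g(f)$.

Let U(A) be the set of units of the strata in A. For a set X of units, let g(X) be its total gain, and put

$$V_A(X):=V_A(l)-g(X\cap U(A)).$$

Call X *feasible* if $V_A(X)\le c_A$ for all $A\in C$.

Allocations correspond to the sets that take an initial segment of the units of each stratum. Any feasible set can be put in this form without changing its size or losing feasibility, since gains decrease within a stratum. So the Problem is to find a smallest feasible set of units.

### Notation

From now on C is weakly nested. It is given as a forest, with each stratum attached to the smallest member that contains it, if there is one. For a unit e we write

$$P_A(e):=\{f\in U(A):f<e\}.$$

A *basic operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or a step of ordinary bookkeeping. Rounding a real number is not a basic operation.

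## 2. Statement of the Algorithm

<u>Defn</u> We define sets $X_A\subseteq U(A)$, treating children before parents. Let $Z_A$ be the union of the $X_B$ over the children B of A. Let $X_A$ consist of $Z_A$ and the shortest initial segment of $U(A)\setminus Z_A$ that makes $V_A(X_A)\le c_A$. Put $X^*:=\bigcup_{A\in C} X_A$, and let $x^*$ be the corresponding allocation.

Call A *active* if its segment is nonempty, and let $e_A$ be the last unit of the segment. For active A,

$$X_A=Z_A\cup P_A(e_A)\cup\{e_A\}\qquad\text{and}\qquad c_A-g(e_A)<V_A(X_A)\le c_A. \tag{1}$$

<u>Defn</u> For a set S of strata and $b\ge V_S(u)$, let H(S,b) be the allocation on S given by the shortest initial segment of U(S) with $V_S\le b$.

This is Wright's solution for one constraint. [W] Apart from bounds and ties, it rounds a common multiple of the $\sqrt{a_i}$ at the points $\sqrt{h(h+1)}$.

<u>Theorem 1</u> Let C be weakly nested. Then $x^*$ solves the Problem. Moreover, let

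$$D:=\{A\in C:\ A\text{ is active, and }e_{A'}<e_A\text{ for every active }A'\supsetneq A\}.$$

Then $x^*_i=l_i$ for $i\notin\cup D$. For each $A\in D$, the set $S:=A\setminus\cup\mathrm{Max}(A,D)$ is nonempty, and

$$x^*|_S=H\Big(S,\ c_A-\sum_{B\in \mathrm{Max}(A,D)}V_B(x^*)\Big).$$

The formula in [G] subtracts the bounds $c_B$. Here we subtract the variances actually attained, since an integer allocation seldom meets a constraint with equality.

<u>Example 2</u> The example in [G] has $a=(100,1600,900,400)$, $l=(2,2,2,2)$ and $u=(10,20,30,10)$. The bounds for {1,2}, {3,4} and {1,2,3,4} are 91.44, 71.96 and 161.69. The first two domains receive (9,20) and (29,10), with last gains 1.389 and 1.108. The whole set then needs one more unit, which goes to stratum 1 and has gain 1.111. So D={{3,4},{1,2,3,4}} and $x^*=(10,20,29,10)$.

Following the definition one unit at a time can take time exponential in the length of the input. The next theorem avoids this.

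<u>Theorem 2</u> Let $n:=x_1^*+\dots+x_N^*$.

(a) If C is weakly nested, $x^*$ can be computed with $O(N\log(K+2))$ basic operations and O(N) square roots and ceilings. For nested C this is $O(N\log\log N)$.

(b) If C is nested, $x^*$ can be computed with $O(N\log(2+n/N))$ basic operations.

(c) Let $N\ge2$ and $n_0\ge 2N$. Every deterministic algorithm that solves the Problem by basic operations needs $\Omega(N\log(n_0/N))$ of them on some instance with N strata, one constraint and $n\le n_0$.

The algorithms in (a) and (b) are deterministic, and neither needs to know n in advance. Both raise the lower bounds l in stages without ever passing $x^*$.

## 3. Preliminaries

Give the j-th unit in the order the weight $2^j$, and let $\omega(X)$ be the total weight of X. Different sets have different weights.

<u>Prop 1</u> Let $A\in C$, and let $Y\subseteq U(A)$ satisfy the constraints of all members contained in A, including A. Then there is a set Y′ with

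$$X_A\subseteq Y'\subseteq U(A),\qquad |Y'|=|Y|,\qquad g(Y')\ge g(Y),\qquad \omega(Y')\le\omega(Y).$$

<u>Proof</u> We use induction on the level. For each child B, replace $Y\cap U(B)$ by the set that the induction hypothesis provides. The result Y″ contains $Z_A$. Now replace $Y''\setminus Z_A$ by the initial segment of $U(A)\setminus Z_A$ of the same size, and call the result Y′. Neither step changes the size, lowers the gain or raises the weight. In particular $V_A(Y')\le c_A$, so this segment is at least as long as the one that defines $X_A$. □

<u>Cor 1</u> $X_A$ is a smallest set satisfying the constraints within A, and $X^*$ is a smallest feasible set. The allocation $x^*$ does not change if l is replaced by an integer vector l′ with $l\le l'\le x^*$. Nor does it change if a constraint that l satisfies is discarded.

<u>Proof</u> The sets $X_A$ and $X^*$ satisfy the stated constraints by construction. Proposition 1 gives the claim about $X_A$. Applied to the maximal members of C, it shows that $X^*$ minimizes both size and ω among feasible sets. So $X^*$ is the unique minimizer of ω. Discarding a satisfied constraint does not alter the feasible sets, and so does not alter $X^*$.

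Let $W\subseteq X^*$ be the units that raise l to l′. A set Y of the remaining units is feasible for the new problem exactly when $Y\cup W$ is feasible for the old one. The proof of Proposition 1 uses only that the weights increase along the order, so we may keep the old weights. The set constructed for the new problem then minimizes ω, and therefore equals $X^*\setminus W$. □

To *accept* a set $W\subseteq X^*$ that is an initial segment in each stratum is to raise l accordingly. All notation then refers to the new problem. We call $d:=|X^*|=\sum(x^*_i-l_i)$ the current *deficit*.

We next use the real-valued problem to make the deficit small. For $t\ge0$ let

$$y_i(t):=\min\big(u_i,\max(l_i,t\sqrt{a_i})\big).$$

We define real vectors $y^A$ on A, treating children first. Let $z^A$ equal $y^B$ on each child B and l on the rest of A. Let $z^A(t)$ be the coordinatewise maximum of $z^A$ and y(t). Let $t_A$ be the least $t\ge 0$ with $V_A(z^A(t))\le c_A$, and put

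$$y^A:=z^A(t_A),\qquad \Phi_A(t):=\sum_{i\in A}\big(z_i^A(t)-l_i\big),\qquad \rho_A:=\Phi_A(t_A).$$

The function $\Phi_A$ is continuous and nondecreasing. Finally, let $Q_A(t)$ be the set of units $(i,h)\in U(A)$ with $h(h+1)<t^2a_i$. It is an initial segment of U(A).

<u>Prop 2</u> Let $t'_A$ be the least $t\ge0$ with $\Phi_A(t)\ge\rho_A-|A|$, and let $W:=\bigcup_{A\in C}Q_A(t'_A)$. Then $W\subseteq X^*$ and $|X^*\setminus W|\le3(K+1)N$.

<u>Proof</u> We first show that

$$\rho_A\le|X_A|\le\rho_A+|A|. \tag{2}$$

Rounding $y^A$ up satisfies the constraints within A, so Corollary 1 gives the second inequality.

For the first, let v be a real vector on A, between l and u, that satisfies these constraints. We claim that some v′ with $y^A\le v'\le u$ has the same sum as v and $V_A(v')\le V_A(v)$. By induction on the children, we may assume that $v\ge z^A$. Choose $t>0$ so that $z^A(t)$ has the same sum as v. The coordinate $z_i^A(t)$ minimizes $a_i/x+x/t^2$ on $[z_i^A,u_i]$. Summing over i gives $V_A(z^A(t))\le V_A(v)\le c_A$. Hence $t\ge t_A$, and $v':=z^A(t)$ proves the claim. Taking v to be the allocation of $X_A$ proves (2).

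Next we show by induction that, for all $t\ge0$,

$$\big|\,|Z_A\cup Q_A(t)|-\Phi_A(t)\,\big|\le|A|. \tag{3}$$

The least integer $h\ge0$ with $h(h+1)\ge t^2a_i$ is within 1 of $t\sqrt{a_i}$. So a stratum that lies in no child contributes at most 1 to the difference. For a child B, each of $X_B$ and $Z_B\cup Q_B(t)$ is the union of $Z_B$ with an initial segment of U(B), so one of them contains the other. Thus B contributes $\max(|X_B|,|Z_B\cup Q_B(t)|)$ to the first term of (3). It contributes $\max(\rho_B,\Phi_B(t))$ to the second. By (2) and induction, these differ by at most |B|. This proves (3).

If $t'_A=0$, then $Q_A(t'_A)$ is empty. Otherwise $\Phi_A(t'_A)=\rho_A-|A|$, so (2) and (3) give $|Z_A\cup Q_A(t'_A)|\le|X_A|$. In both cases $Z_A\cup Q_A(t'_A)\subseteq X_A$. Also $|Z_A\cup Q_A(t'_A)|\ge\rho_A-2|A|$ by (3). So by (2), at most 3|A| units of $X_A\setminus Z_A$ lie outside W. The sets $X_A\setminus Z_A$ cover $X^*$, and summing over A finishes the proof. □

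We will use three published tools.

*Soft heaps.* [Cha],[KTZ] These support insertion, merging, finding an item of least current key, and extracting that item, each in constant amortized time. An operation that changes a heap may *corrupt* items by raising their keys to the keys of other inserted items. With error parameter 1/4, after I insertions at most I/4 of the items still in the heaps are corrupt. Newly corrupted items can be reported within the same time bounds. [KKZZ, Section 2]

*Selection.* A median can be found in linear time. [BFPRT] The first j items in the union of λ sorted lists can be found in time O(λ+j), reading each list from its front. [KKZZ, Theorem 4.1]

*Leftist heaps.* These are exact heaps that support insertion, extraction and merging in worst-case logarithmic time. [T]

A *bundle* is a group of sorted lists kept in a leftist heap according to their first remaining items. It behaves as a single sorted list. For bundles of at most b lists, reading the next item or merging two bundles costs O(log 2b). By recording changes, we can undo reads at the same cost. So we may read ahead in a bundle and then remove only an initial segment of what was read.

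For the next proposition, suppose that the strata of ∪C are divided into λ groups, and that the strata in a group are all attached to the same member of C. We keep the sum of $a_i/l_i$ for each group. The units of a group form one sorted list. Fix a positive integer s and cut each list into consecutive *lots* of s units, the last of which may be shorter. Suppose that the first unit and the total gain of the next lot in a list can be read in time $\tau\ge1$.

<u>Defn</u> A *pass with step s* treats the members of C, children first, using soft heaps of lots. The key of a lot is its first unit.

A lot is *marked* when it is first corrupted or extracted. Whenever a lot is marked, the next lot in its list, if any, is inserted. This is repeated for any new marks before the pass continues. Let T be the current set of units in marked lots. At the member A we do the following.

1. Merge the heaps of the children of A, and insert the first lot of each list attached to A.
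2. While the heap is nonempty and its least current key κ satisfies
$$V_A(T)+g(\kappa)>c_A, \tag{4}$$
extract a lot with current key κ.

The output W consists of the units of those lots that come before an extracted lot in their own list.

The term g(κ) in (4) makes the pass overshoot each target by at least as much as the exact rule does. As the proof shows, it does so without placing any wrong unit in W.

<u>Prop 3</u> Suppose that a pass with step s starts with deficit d and inserts I lots. Then $W\subseteq X^*$, and

$$I\le\tfrac43\,(2\lambda+d/s),\qquad |X^*\setminus W|\le s(\lambda+I/4)\le d/3+2s\lambda .$$

The pass takes time $O(|C|+\tau(\lambda+I))$.

<u>Proof</u> Write $T_A:=T\cap U(A)$. Whenever the condition in step 2 is examined at A, the first unmarked lot of each list within A is in the heap with its true key. Therefore

$$P_A(\kappa)\subseteq T_A, \tag{5}$$

and $T_A=U(A)$ if the heap is empty. It follows that $V_A(T)\le c_A$ when A is finished. Since T only grows, the final T is feasible.

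Say that $T_A$ *dominates* a set $X\subseteq U(A)$ if

$$g(T_A\cup P_A(e))\ge g(X\cup P_A(e))\quad\text{for every unit } e \text{ of the problem.}$$

This property persists as T grows. We claim that $T_A$ dominates $X_A$ when A is finished.

Assume this for the children of A. Adding their inequalities shows that $T_A$ dominates $Z_A$ throughout the treatment of A. By (5), at each test of (4) we then have

$$g(T_A)\ge g(Z_A\cup P_A(\kappa)). \tag{6}$$

The claim is now clear if A is inactive or if the heap becomes empty. Otherwise, consider the final test, at which (4) fails.

- If $e_A<\kappa$, then $X_A\subseteq Z_A\cup P_A(\kappa)$, and (6) gives $g(T_A)\ge g(X_A)$.
- If $\kappa\le e_A$, then (1) gives $V_A(T)\le c_A-g(\kappa)\le c_A-g(e_A)<V_A(X_A)$. Again $g(T_A)\ge g(X_A)$.

For $e\le e_A$ we have $P_A(e)\subseteq X_A$, so the required inequality follows from $g(T_A)\ge g(X_A)$. For $e>e_A$ we have $X_A\cup P_A(e)=Z_A\cup P_A(e)$, so it follows from the domination of $Z_A$. This proves the claim, and with it (6) for every A.

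Next we show that $P_A(\kappa)\subseteq X_A$ whenever (4) holds. Suppose that $f\in P_A(\kappa)\setminus X_A$. The segment added at A stops before f, so $X_A\cup\{f\}\subseteq Z_A\cup P_A(\kappa)$. By (6),

$$V_A(T)\le V_A(X_A)-g(f)\le c_A-g(\kappa),$$

contrary to (4). Now a lot extracted with current key κ has true key at most κ, so the earlier lots of its list lie in $P_A(\kappa)$. Hence $W\subseteq X^*$.

It remains to count. At the end, each marked lot has been extracted or is a corrupt item still in a heap. Each list has at most one extracted lot outside W. So at most $\lambda+I/4$ marked lots lie outside W. The lots in W are full, so there are at most d/s of them. Every inserted lot is the first in its list or follows a marked lot. Thus

$$I\le\lambda+d/s+\lambda+I/4,$$

which gives the bound on I. Since T is feasible, Corollary 1 gives

$$d\le|T|\le|W|+s(\lambda+I/4).$$

With the bound on I, this gives both bounds on $|X^*\setminus W|$. The pass makes O(|C|+I) heap operations, and $V_A(T)$ is maintained by running sums. □

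<u>Cor 2</u> A deficit d, which need not be known, can be reduced to at most 6N with $O(N\log(2+d/N))$ basic operations.

<u>Proof</u> Let each stratum be its own group, so that $\lambda\le N$. The lot that raises $x_i$ from h to h′ has gain $a_i/h-a_i/h'$, so τ=O(1).

Try passes with s=1,2,4,…, abandoning any pass that inserts more than 4N lots. By Proposition 3, no pass with $s\ge d/N$ is abandoned. Accept the output of the first completed pass. The deficit is then at most 2sN.

Now halve s repeatedly down to 1, making a pass and accepting its output each time. If the deficit is at most 6sN before the pass with step s/2, it is at most $2sN+sN=6(s/2)N$ afterward. Each pass takes time O(N), and there are $O(\log(2+d/N))$ passes. □

The last two propositions let us carry out exact steps cheaply.

<u>Prop 4</u> Suppose we have $\lambda\ge1$ sorted lists that can be read at cost τ per item, and that each item carries a bounded number of real weights. Suppose a test is passed by some item and all later items, and by no earlier item. Suppose it can be evaluated in constant time from an item and the sums of the weights of all earlier items. Then the first passing item and its q predecessors can be found in time $O(\tau(\lambda+q))$.

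<u>Proof</u> For j=λ,2λ,4λ,…, select the first j items, or all items if there are fewer, and test the last of them. Stop when it passes. The final j is O(λ+q). Among the selected items, test the median and discard the half that cannot contain the answer. Repeat, keeping the sums of the weights discarded on the early side. The costs in each of the two stages form a geometric series. □

<u>Defn</u> A *sweep* starts with one sorted list per stratum, readable in constant time per item, and treats the members of C, children first. At A it may apply Proposition 4 once to the remaining items within A. It then deletes the predecessors of the item found, and possibly that item. It may also create one new list, consisting of one item.

<u>Prop 5</u> A sweep that deletes q items in all takes time $O((N+q)\log(K+2))$.

<u>Proof</u> At A, take over the bundles of the children, and make each list not yet bundled into a bundle of its own. Merge two bundles as long as there are two that contain at most K+1 lists each. No bundle ever contains more than 2(K+1) lists, so $\tau=O(\log(K+2))$.

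There are at most 2|A| lists within A, counting exhausted ones. So A is left with at most $1+2|A|/(K+1)$ bundles. These numbers sum to at most 3N over C, and there are at most 2N merges. Now apply Proposition 4 to the bundles of each member. □

## 4. Proof of the Algorithm

<u>Proof of Theorem 1</u> Optimality is part of Corollary 1. By (1) and induction,

$$X^*=\bigcup_{A\text{ active}}\{f\in U(A):f\le e_A\}.$$

If $B\subsetneq A$ are both active, then $e_B\in Z_A$ and $e_A\notin Z_A$, so $e_A\ne e_B$.

A stratum in no active member stays at $l_i$. For any other stratum i, consider the active member A containing i for which $e_A$ is latest. By the definition of D, this member belongs to D and no smaller member of D contains i. This proves the assertion about $i\notin\cup D$. It also shows that for $A\in D$ and $S=A\setminus\cup\mathrm{Max}(A,D)$,

$$X^*\cap U(S)=\{f\in U(S):f\le e_A\}.$$

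Suppose that $e_A\in U(B)$ for some $B\in\mathrm{Max}(A,D)$. Since $B\in D$, we have $e_A<e_B$, and so $e_A\in X_B\subseteq Z_A$. This is impossible. Hence $e_A\in U(S)$, and S is nonempty.

Members that properly contain A add only units earlier than $e_A$, so $X^*\cap U(A)=X_A$. By (1),

$$V_S(x^*)\ \le\ c_A-\sum_{B\in\mathrm{Max}(A,D)}V_B(x^*)\ <\ V_S(x^*)+g(e_A).$$

So the initial segment of U(S) ending at $e_A$ is the shortest one that meets the stated bound. □

<u>Proof of Theorem 2(a)</u> We first compute all $t_A$ and $t'_A$ by one sweep. Its items are *breakpoints* (b,σ), ordered by b with a fixed rule for ties. Stratum i supplies $(l_i/\sqrt{a_i},\ \sqrt{a_i})$ and $(u_i/\sqrt{a_i},\ -\sqrt{a_i})$. Write $r_+:=\max(r,0)$. We maintain the property that on arrival at A, for all t>0,

$$\Phi_A(t)=\Phi_A(0)+\sum\sigma\,(t-b)_+,\qquad V_A(z^A(t))=V_A(z^A)-\sum\sigma\,(1/b-1/t)_+, \tag{7}$$

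where the sums are over the remaining breakpoints within A. The corresponding identities for a single stratum are immediate, and they add over disjoint sets of strata.

If $V_A(z^A)\le c_A$, then $t_A=t'_A=0$ and nothing changes. Otherwise, use Proposition 4 to find the first breakpoint with $V_A(z^A(b))\le c_A$, taking σ, σb and σ/b as the weights. The last breakpoint passes, because from there on the variance is constant and equal to $V_A(u)$.

Between the breakpoint found and its predecessor, the variance has the form $\beta+\bar\sigma/t$, where $\bar\sigma$ is the sum of the earlier σ's. Solving one equation gives $t_A$, and (7) gives $\rho_A$. Since $t'_A\le t_A$, we can find $t'_A$ from the earlier breakpoints by repeated medians and one linear equation, in time linear in their number.

Now replace the earlier breakpoints by the single breakpoint $(t_A,\bar\sigma)$, and replace the constants in (7) by $\rho_A$ and $c_A$. The expressions in (7) then give the two functions evaluated at $\max(t,t_A)$. These are the contributions of A to its parent, so the property is maintained.

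At most 3N breakpoints are ever present. By Proposition 5, this sweep takes time $O(N\log(K+2))$.

Next we accept the set W of Proposition 2. One traversal from the roots gives, for each i, the largest value t of $t'_A$ over the members containing i. We take t=0 if there are none. Accepting W replaces $l_i$ by

$$\Big\lceil\min\Big(u_i,\ \max\Big(l_i,\ \tfrac12\big(\sqrt{1+4t^2a_i}-1\big)\Big)\Big)\Big\rceil .$$

The deficit is now at most 3(K+1)N. Corollary 2 reduces it to at most 6N in time $O(N\log(K+2))$.

Finally, we carry out the definition of the $X_A$ by a second sweep, whose items are the remaining units. At an active A, Proposition 4 finds $e_A$, and we delete it and its predecessors. At most 6N units are deleted in all, so this sweep also takes time $O(N\log(K+2))$. By Corollary 1, the result is the $x^*$ of the original problem. □

<u>Proof of Theorem 2(b)</u> The initial deficit is less than n. Corollary 2 reduces it to at most 6N in time $O(N\log(2+n/N))$. We finish in time O(N) by phases k=0,…,K. At the start of phase k the following will hold.

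(i) The members of level less than k are satisfied by l and have been discarded.

(ii) The deficit is at most $36N/2^k$.

(iii) The strata of the remaining members are divided into at most $3N/2^k$ bundles of at most $2^k$ strata each. The strata in a bundle have the same smallest remaining member.

For k=0 we use one bundle per stratum. Since C is nested, at most $N/2^k$ members remain in phase k.

Begin the phase with a pass with step 1, using the bundles as groups, and accept its output. Here τ=O(k+1). By Proposition 3, the deficit falls to at most

$$12N/2^k+6N/2^k=36N/2^{k+1}.$$

The members A of level k now have no children. Compute their sets $X_A$ by Proposition 4. These are disjoint subsets of $X^*$, so their total size is at most the deficit. Accept them and discard these members. Hand the bundles of each discarded member to its parent. If it has no parent, its strata are finished. This gives (i) and (ii) for k+1.

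Among the bundles attached to each remaining member, merge two as long as there are two with at most $2^k$ strata each. All bundles then have at most $2^{k+1}$ strata. At most $N/2^k$ of them have more than $2^k$ strata, and each of the at most $N/2^{k+1}$ remaining members has at most one other bundle. This gives (iii) for k+1.

Phase k takes time $O((k+1)N/2^k)$, and these bounds sum to O(N). After phase K no constraint remains, so $l=x^*$ by Corollary 1. □

<u>Proof of Theorem 2(c)</u> Let $M:=\lfloor n_0/N\rfloor\ge2$. Take $l_i=1$, $u_i=M$, and one constraint $V(x)\le c$ on all the strata. Every feasible instance of this kind has $n\le n_0$.

Fix $x\in\{1,\dots,M\}^N$ and set $a_i:=x_i^2$. The units of x have gain greater than 1, and all other units have gain less than 1. So every other allocation with the same or a smaller total has strictly greater variance. Hence x is the unique solution when c is slightly greater than V(x), and it remains so on an open set of inputs (a,c).

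An algorithm that takes at most R basic operations on these instances has at most $3^R$ computation paths. On each path, its output is a fixed vector of rational functions of (a,c). For each x, some path is followed on a subset of positive measure of the open set belonging to x. The rational functions of that path are then identically equal to x. So different x require different paths, and $3^R\ge M^N$. □

<u>Remark on the proof</u>: The first sweep in (a) also yields Glassbrenner's real-valued optimum, namely $y^A$ on each maximal member A and l elsewhere. If we omit that sweep and start from Corollary 2, we solve the Problem for every weakly nested C with $O(N\log(2+n/N)+N\log(K+2))$ basic operations. For rational data, that version forms only sums of polynomially many fractions of polynomial length. So it also takes polynomial time when bit operations are counted.

<u>Remark on the hypothesis</u>: The Problem is NP-hard if C may be the union of two partitions, such as industry and region. To see this, take positive integers $w_1,\dots,w_r$ with sum w and $r\ge2$. Form an r by 2 table of strata with sizes in {1,2}, and give both strata of row j the coefficient $2w_j$. Bound V by $3w_j$ on row j and by 3w/2 on each column. Each row needs a sample of at least 3. A total of 3r is attainable exactly when the $w_j$ can be split into two parts of equal sum, and deciding this is NP-complete. [Ka]

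The proof of (b) uses the geometric decrease in the number of members from level to level. We have not been able to remove this assumption.

<u>Conjecture</u> The bound in Theorem 2(b) holds for all weakly nested collections.

## References

[BFPRT] Blum, M., Floyd, R., Pratt, V., Rivest, R., and Tarjan, R. (1973), "Time Bounds for Selection", *Journal of Computer and System Sciences*, **7**, pp. 448-461.

[BGK] Berendsohn, B. A., Gorbachev, E., and Kozma, L. (2026), "The Sync Heap: Delete First, Ask Questions Later", arXiv:2608.07134.

[BSSM] Brito, J., Silva, P., Semaan, G., and Maculan, N. (2015), "Integer Programming Formulations Applied to Optimal Allocation in Stratified Sampling", *Survey Methodology*, **41**.

[CB] Chesnut, J., and Baker, S. (2019), "Alternative Optimization Techniques for Sample Allocation in Surveys with National and Sub-National Precision Requirements", *Proceedings of the Joint Statistical Meetings*.

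[Cha] Chazelle, B. (2000), "The Soft Heap: An Approximate Priority Queue with Optimal Error Rate", *Journal of the ACM*, **47**, pp. 1012-1027.

[Chr] Chromy, J. (1987), "Design Optimization with Multiple Objectives", *Proceedings of the Survey Research Methods Section*, American Statistical Association.

[FJ] Frederickson, G., and Johnson, D. (1982), "The Complexity of Selection and Ranking in X+Y and Matrices with Sorted Columns", *Journal of Computer and System Sciences*, **24**, pp. 197-208.

[FMVW] Friedrich, U., Münnich, R., de Vries, S., and Wagner, M. (2015), "Fast Integer-Valued Algorithms for Optimal Allocations under Constraints in Stratified Sampling", *Computational Statistics and Data Analysis*, **92**, pp. 1-12.

[G] Glassbrenner, D., "Designing Samples to Satisfy Many Variance Constraints", National Highway Traffic Safety Administration.

[H] Hochbaum, D. (1994), "Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems", *Mathematics of Operations Research*, **19**, pp. 390-409.

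[HH] Hochbaum, D., and Hong, S.-P. (1995), "About Strongly Polynomial Time Algorithms for Quadratic Optimization over Submodular Constraints", *Mathematical Programming*, **69**, pp. 269-309.

[Ka] Karp, R. (1972), "Reducibility among Combinatorial Problems", in *Complexity of Computer Computations*, Plenum, pp. 85-103.

[KKZZ] Kaplan, H., Kozma, L., Zamir, O., and Zwick, U. (2019), "Selection from Heaps, Row-Sorted Matrices and X+Y Using Soft Heaps", *Symposium on Simplicity in Algorithms*. Numbering as in arXiv:1802.07041.

[KTZ] Kaplan, H., Tarjan, R., and Zwick, U. (2013), "Soft Heaps Simplified", *SIAM Journal on Computing*, **42**, pp. 1660-1673.

[Mj] Mjelde, K. (1983), "Resource Allocation with Tree Constraints", *Operations Research*, **31**, pp. 881-890.

[Mo] Moore, J. M. (1968), "An n Job, One Machine Sequencing Algorithm for Minimizing the Number of Late Jobs", *Management Science*, **15**, pp. 102-109.

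[SGH] Schoot Uiterkamp, M., Gerards, M., and Hurink, J. (2020), "On a Reduction for a Class of Resource Allocation Problems", arXiv:2008.11829.

[T] Tarjan, R. (1983), *Data Structures and Network Algorithms*, SIAM, Chapter 3.

[W] Wright, T. (2016), "Two Optimal Exact Sample Allocation Algorithms: Sampling Variance Decomposition is Key", Research Report Series (Statistics #2016-03), U.S. Census Bureau.
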